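\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Optimal last-iterate gradient rate in every dimension]{Optimal Almost Sure Gradient Exponents for the Last Iterate of Convex Stochastic Gradient Schemes in Every Dimension}
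\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast $\|\nabla F(w_t)\|$ can converge to zero almost surely when $F$ is a convex function on $\R^d$ with a minimizer and a $\gamma$-H\"older gradient, and the iterate $w_t$ is the point at which the $t$-th stochastic gradient is sampled. Under sub-Gaussian noise, the supremum of the exponents $r$ for which some scheme guarantees $\|\nabla F(w_t)\|=o(t^{-r})$ is $\frac12$ if $d=1$, $\frac{3\gamma}{2+6\gamma}$ if $d=2$, and $\frac{\gamma}{1+2\gamma}$ if $d\geq3$. For a Lipschitz gradient these are $\frac12$, $\frac38$ and $\frac13$. The lower bounds hold for every adaptive or randomized scheme, with Gaussian noise, on a Baire-generic objective. Stochastic gradient descent and stochastic heavy ball with constant momentum and the best polynomial step size have exponent $\frac{\gamma}{1+2\gamma}$, so they are optimal among all schemes exactly when $d\geq3$.
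\end{abstract}

\keywords{stochastic optimization, stochastic heavy ball, last iterate, almost sure convergence rate, lower bounds}

\maketitle

\section{Introduction}

We study the almost sure rate at which the gradient of a convex objective $F:\R^d\to\R$ vanishes along the iterates of a stochastic gradient scheme. The basic example is
\begin{equation}
w_{t+1}-w_t=-\alpha_t\,g_t+\beta\,(w_t-w_{t-1}),\qquad \beta\in[0,1),\quad w_1=w_0,
\label{eq:shb}
\end{equation}
where $g_t$ is an unbiased estimate of $\nabla F(w_t)$, and $w_0$ and the step sizes $\alpha_t>0$ are non-random. This is stochastic heavy ball (SHB), and the case $\beta=0$ is stochastic gradient descent (SGD).

For convex $F$ with Lipschitz gradient, Liu and Yuan \cite{LY} proved that \eqref{eq:shb} can achieve $F(w_t)-F_*=O(t^{-1/3+\eps})$ almost surely, where $F_*=\min F$. Hudiani \cite{H}, following Lei, Shi and Guo \cite{LSG}, treated $\gamma$-H\"older gradients. His exponents deteriorate with $\gamma$, and they lose a further factor $\frac{2\gamma}{1+\gamma}$ when $\beta>0$. Both papers compare their last-iterate rates with the minimax rate $t^{-1/2}$ of \cite{ABRW}. One would like to know which of these losses come from the proof, which from the algorithm, and which from the demand that the current iterate be good at all late times.

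For function values and $\gamma=1$, the polynomial loss comes from the algorithm. Under a second moment condition, the exponent $\frac13$ is sharp for SGD \cite{OPW}, and the time-uniform exponent of clipped SGD is $\frac25$ \cite{PTJ}. A momentum parameter increasing to one restores the exponent $\frac12$ \cite{SGD}.

Less is known about the gradient, which is the residual of the equation that a Robbins--Monro procedure \cite{RM} is meant to solve. The gradient rates stated in \cite{H,LY} without strong convexity concern the best iterate. For the last iterate one can use $\|\nabla F\|\lesssim(F-F_*)^{\gamma/(1+\gamma)}$, but even the rate $t^{-1/2}$ for function values \cite{LZ,SGD} then gives only the exponent $\frac14$ when $\gamma=1$. Tamizholi, Chandak and Singh \cite{TCS} obtain the same exponent in mean square. On the other hand, for $\gamma=1$, recursive regularization returns after $t$ samples a point with expected gradient norm $t^{-1/2}$ up to logarithms \cite{AZ,FSSSSW}. That guarantee does not cover the points at which the samples were taken.

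\subsection{Contribution}

We consider all schemes whose iterate is the point being sampled, as it is in \eqref{eq:shb}. For convex objectives with a minimizer and a $\gamma$-H\"older gradient, and for sub-Gaussian noise, we find the optimal almost sure exponent of $\|\nabla F(w_t)\|$ in every dimension (theorem \ref{t:main}). It is
\begin{equation}
r_1=\frac12,\qquad r_2=\frac{3\gamma}{2+6\gamma},\qquad r_d=\frac{\gamma}{1+2\gamma}\quad(d\geq3).
\label{eq:rd}
\end{equation}

The result has three parts. First, no scheme has an exponent above $r_d$, even with Gaussian noise. Thus for $d\geq2$, both a polynomial loss and its dependence on $\gamma$ are unavoidable. Second, SHB with the best polynomial step size has exponent exactly $r_3$ for every $\beta\in[0,1)$, so momentum causes no slowdown (theorem \ref{t:shb}). Third, we construct faster schemes for $d\leq2$. The plane is the most delicate case, for both the upper and the lower bound. Table \ref{tab:rates} compares the exponents.

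\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Smoothness and noise & Exponent of $\|\nabla F(w_t)\|$\\
\hline\hline
SGD, SHB \cite{LY} & $\gamma=1$, moment condition & $\geq 1/6$ a.s.\\
SHB \cite{H} & $\gamma\leq1$, moment condition & $\geq\frac{2\gamma^3}{(1+\gamma)^2(2+\gamma)}$ a.s.\\
SGD \cite{LZ} & $\gamma=1$, sub-Gaussian & $\geq1/4$ a.s.\\
SGD \cite{TCS} & $\gamma=1$, bounded variance & $\geq1/4$ in $L^2$\\
\hline
SGD, SHB, best $\alpha_t=\Theta(t^{-p})$ & $\gamma\leq1$, sub-Gaussian & $=r_3$ a.s.\\
Best scheme on $\R^d$ & $\gamma\leq1$, sub-Gaussian & $=r_d$ a.s.\\
\hline
\end{tabular}
\medskip
\caption{Last-iterate exponents for convex objectives. The first three rows are deduced from rates for function values. The rate in \cite{H} is for iterates stopped at a minimizer. The last two rows are proved here.}
\label{tab:rates}
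\end{table}

Several of our tools have precedents. Comparison with restarted noiseless trajectories is used in \cite{TCS}. Averaging over the position of a hidden target, to limit the speed of a method, is used in \cite{PTJ} for function values and a restricted class of update rules. Our planar recursion is related to the sandwich algorithm for convex curves \cite{R}. Lower bounds on the convergence of the queries themselves are known for zeroth-order feedback \cite{P} and for games with bandit feedback \cite{FMKVP}.

\section{Mathematical Model and Main Results}

\subsection{Notation and Assumptions}

A \emph{scheme} chooses $w_t\in\R^d$ as a measurable function of a random seed and of $g_1,\dots,g_{t-1}$, and then receives
\[
g_t=\nabla F(w_t)+\xi_t.
\]
Let $\Fa_t$ be generated by the seed and $g_1,\dots,g_{t-1}$. Memory and computation are unrestricted, and a point may be sampled repeatedly. The norm $\|\cdot\|$ is Euclidean, and $C$ denotes a constant that may change from line to line.

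\begin{assumption}
\label{a:F}
The function $F$ is convex, its set of minimizers $W_*$ is non-empty, and it is $(\gamma,L)$-smooth for some $L>0$. That is, $\gamma\in(0,1]$ and $\|\nabla F(x)-\nabla F(y)\|\leq L\|x-y\|^\gamma$ for all $x,y\in\R^d$.
\end{assumption}

\begin{assumption}
\label{a:noise}
There is $\sigma>0$ such that for all $t\geq1$ and $\theta\in\R^d$,
\[
\Exp\big[e^{\ip{\theta}{\xi_t}}\,\big|\,\Fa_t\big]\leq\exp\Big(\tfrac12\,\sigma^2(1+\|w_t\|)^2\,\|\theta\|^2\Big).
\]
\end{assumption}

Assumption \ref{a:noise} implies $\Exp[\xi_t\,|\,\Fa_t]=0$. By Hoeffding's lemma it holds in the setting used in \cite{H} for high probability estimates. There $g_t=\nabla\ell(Z_t,w_t)$ with non-negative $(\gamma,L)$-smooth losses that are uniformly bounded at a minimizer, so $\|\xi_t\|\leq C(1+\|w_t\|)$. The assumption also holds for \emph{standard Gaussian noise}, by which we mean i.i.d.\ $\xi_t\sim N(0,I)$ independent of the seed.

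Let $\Ca$ be the set of convex $(\gamma,1)$-smooth functions on $\R^d$ with a minimizer in the closed unit ball, taken modulo additive constants. We give it the topology of locally uniform convergence of gradients. By the Arzel\`a--Ascoli theorem, $\Ca$ is compact and metrizable. A subset is \emph{residual} if it contains a countable intersection of dense open sets. Residual sets are dense by Baire's theorem.

\subsection{Almost Sure Convergence Rate}

\begin{theorem}
\label{t:main}
Let $d\geq1$ and $\gamma\in(0,1]$, and let $r_d$ be given by \eqref{eq:rd}.
\begin{enumerate}
\item For every $r<r_d$ there is a scheme, depending only on $d,\gamma,r$, such that $\|\nabla F(w_t)\|=o(t^{-r})$ almost surely whenever assumptions \ref{a:F} and \ref{a:noise} hold.
\item For every scheme there is a residual set of $F\in\Ca$ on which, with standard Gaussian noise, almost surely
\[
\limsup_{t\to\infty}\,t^{r}\,\|\nabla F(w_t)\|=\infty\qquad\text{for all }r>r_d.
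\]
\end{enumerate}
\end{theorem}

For $d\geq3$, the first claim is a consequence of the following result.

\begin{theorem}
\label{t:shb}
Let $d\geq1$, and let $w_t$ be the iterates \eqref{eq:shb} with $\beta\in[0,1)$ and $\alpha_t=\Theta(t^{-p})$.
\begin{enumerate}
\item If assumptions \ref{a:F} and \ref{a:noise} hold and $p\in(\frac12,1)$, then almost surely
\[
\|\nabla F(w_t)\|=O\big(t^{p-1}+t^{-p\gamma/(1+\gamma)}\log t\big).
\]
For $p=p_*:=\frac{1+\gamma}{1+2\gamma}$ this is $O(t^{-r_3}\log t)$.
\item For every $p>0$ there is an $F$ satisfying assumption \ref{a:F} such that, with standard Gaussian noise, almost surely $\limsup_t t^r\|\nabla F(w_t)\|=\infty$ for all $r>r_3$.
\end{enumerate}
\end{theorem}

The exponents can be understood as follows. Suppose that the gradient must stay below $h$. A step into unexplored territory can then have length only $h^{1/\gamma}$, and checking the new point takes $h^{-2}$ samples. Covering a unit distance therefore takes $h^{-2-1/\gamma}=h^{-1/r_3}$ samples. To be faster, a scheme must map in advance the region where a minimizer could lie. On the line this region is an interval, and bisection suffices. In the plane, we spend about $\eps^{-2}$ samples to certify that the slope along the boundary of the region is about $\eps$ at most. Checks at spacing $h^{1+1/\gamma}/\eps$ are then enough, and
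\[
\min_{\eps>0}\big(\eps^{-2}+\eps\,h^{-3-1/\gamma}\big)=\Theta\big(h^{-2-2/(3\gamma)}\big)=\Theta(h^{-1/r_2}).
\]
For $d\geq3$, a ball has so many disjoint caps that advance mapping saves nothing.

\begin{remark}
We determine exponents only, and the behavior at $r=r_d$ is left open. We make no claim about the computational efficiency of the planar scheme. Gaussian noise corresponds to the losses $\ell(z,w)=F(w)+\ip zw$. These are convex and as smooth as $F$, but unlike the losses in \cite{H} they need not be non-negative.
\end{remark}

\section{Convergence Rate for Stochastic Heavy Ball}

As in \cite{LY,H}, set $v_t=w_t-w_{t-1}$ and $z_t=w_t+\frac{\beta}{1-\beta}v_t$. With $a_t=\alpha_t/(1-\beta)$,
\begin{equation}
z_{t+1}=z_t-a_tg_t,\qquad v_{t+1}=\beta v_t-(1-\beta)a_tg_t,\qquad w_t=\beta w_{t-1}+(1-\beta)z_t.
\label{eq:zv}
\end{equation}
Let $\Phi_\lambda$ be the gradient flow of $F$ (lemma \ref{l:flow}) and fix $w_*\in W_*$. Constants in almost sure statements may be random.

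\begin{lemma}
\label{l:bdd}
Under the assumptions of theorem \ref{t:shb}(1), almost surely $w_t$ and $z_t$ are bounded, $\|g_t\|=O(\sqrt{\log t})$, and $\|z_t-w_t\|=O(t^{-p}\sqrt{\log t})$.
\end{lemma}
\begin{proof}
By \eqref{eq:zv}, the inequality $\ip{\nabla F(w_t)}{w_t-w_*}\geq0$, and Young's inequality,
\begin{align*}
\Exp[\|z_{t+1}-w_*\|^2\,|\,\Fa_t]&\leq\|z_t-w_*\|^2+\|v_t\|^2+Ca_t^2\,\Exp[\|g_t\|^2\,|\,\Fa_t],\\
\|v_{t+1}\|^2&\leq\beta\|v_t\|^2+(1-\beta)a_t^2\|g_t\|^2.
\end{align*}
Let $Y_t=1+\|z_t-w_*\|^2+\|v_t\|^2/(1-\beta)$. Our assumptions give $\Exp[\|g_t\|^2\,|\,\Fa_t]\leq CY_t$, hence $\Exp[Y_{t+1}\,|\,\Fa_t]\leq(1+Ca_t^2)Y_t$. So $Y_t/\prod_{s<t}(1+Ca_s^2)$ is a positive supermartingale. As $\sum a_t^2<\infty$, the sequence $Y_t$ is almost surely bounded. The bound on $g_t$ follows from assumption \ref{a:noise} and Borel--Cantelli. The last bound follows from $v_{t+1}=-\sum_{s\leq t}\beta^{t-s}\alpha_sg_s$.
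\end{proof}

\begin{lemma}
\label{l:track}
Under the same assumptions, almost surely, for all large $s$ and all $1\leq n\leq s$,
\[
\|z_{s+n}-\Phi_{a_s+\dots+a_{s+n-1}}(z_s)\|\leq C\,s^{-p}\sqrt n\,\log s.
\]
\end{lemma}
\begin{proof}
For $k\geq s$ let $y_k=\Phi_{a_s+\dots+a_{k-1}}(z_s)$ and $e_k=z_k-y_k$. Then $e_k$ is $\Fa_k$-measurable and $e_s=0$. We have $y_{k+1}=y_k-a_k\bar g_k$, where $\bar g_k$ is an average of $\nabla F(y)$ over the points $y$ on the flow line from $y_k$ to $y_{k+1}$. These flow lines stay in a bounded set, so $\|y-y_k\|\leq Ca_k$. Since $\ip{\nabla F(w_k)-\nabla F(y)}{w_k-y}\geq0$, lemma \ref{l:bdd} gives
\[
\ip{\nabla F(w_k)-\nabla F(y)}{e_k}\geq-C\big(\|z_k-w_k\|+\|y-y_k\|\big)\geq-Ck^{-p}\sqrt{\log k}.
\]
Therefore
\begin{equation}
\|e_{k+1}\|^2\leq\|e_k\|^2-2a_k\ip{\xi_k}{e_k}+Ck^{-2p}\log k.
\label{eq:ek}
\end{equation}
Put $\lambda=s^{2p}/(n\log s)$. By assumption \ref{a:noise},
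\[
\exp\sum_{k=s}^{m}\Big(-\lambda a_k\ip{\xi_k}{e_k}-\tfrac12\lambda^2a_k^2\sigma^2(1+\|w_k\|)^2\|e_k\|^2\Big)
\]
is a supermartingale in $m$, so it ever exceeds $s^3$ with probability at most $s^{-3}$. These probabilities are summable over the pairs $(s,n)$. Let $M=\max_{s\leq k\leq s+n}\|e_k\|$. For large $s$, summing \eqref{eq:ek} gives $M^2\leq Cns^{-2p}\log^2s+CM^2/\log s$, and the claim follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:shb}]
\textbf{Claim 1.} Let $t$ be large. Choose powers of two $N\in(t/4,t/2]$ and $n=\Theta(t^{2p\gamma/(1+\gamma)})$, so that $n=o(N)$. Split $[t-N,t]$ into consecutive blocks of lengths $N/2,N/4,\dots,2n,n,n$. Let $n_i$ be the length of the $i$-th block. Let $u_i$ be the end point of the flow that lemma \ref{l:track} compares with $z$ on this block.

Applying \eqref{eq:brezis} with $u=w_*$ gives $\|\nabla F(u_1)\|\leq Ct^{p-1}$. Applying it with $u=u_i$ gives
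\[
\|\nabla F(u_{i+1})\|\leq\|\nabla F(u_i)\|+C\,\frac{t^{-p}\sqrt{n_i}\,\log t}{t^{-p}\,n_{i+1}}.
\]
We sum these geometric increments, and pass from the last $u_i$ to $w_t$ by H\"older continuity. This yields
\[
\|\nabla F(w_t)\|\leq C\Big(t^{p-1}+\frac{\log t}{\sqrt n}+\big(t^{-p}\sqrt n\,\log t\big)^\gamma\Big),
\]
which is the claim for our choice of $n$.

\textbf{Claim 2.} We use functions of the first coordinate, so we may take $d=1$. Fix $r>r_3$. It suffices to show that the event $E=\{|F'(w_t)|\leq t^{-r}\text{ for all large }t\}$ is null.

If $p\leq p_*$, take $F'(w)=\sgn(w)|w|^\gamma$ and $n=\lceil t^{2r_3}\rceil$. On $E$ we have $z_t=O(t^{-r/\gamma})$. Since $p_*-r_3=r_3/\gamma$, equation \eqref{eq:zv} gives
\[
\sum_{s=t}^{t+n-1}a_s\xi_s=O\big(t^{-r/\gamma}+nt^{-p-r}\big)=o(t^{r_3-p})\qquad\text{on }E.
\]
The left side is Gaussian with standard deviation $\Theta(t^{r_3-p})$, so $\Prob(E)=0$.

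If $p>p_*$, take $F'(w)=\sgn(w)e^{-1/|w|}$. On $E$ we have $z_t\to0$, and thus $z_t=\sum_{s\geq t}a_s(F'(w_s)+\xi_s)$. As $p+r>1$ and $p>\frac12$, this tail is almost surely $O(t^{-c})$ on $E$ for some $c>0$. By \eqref{eq:zv} the same holds for $w_t$, so $\sum F'(w_t)^2<\infty$. For the objective $0$, the limit of $z_t$ is a non-degenerate Gaussian variable. Hence each event $\{z_t\to0,\ \sum F'(w_t)^2\leq M\}$ is null for that objective. By lemma \ref{l:kl} it is also null for $F$.
\end{proof}

\section{Convergence Rate in Dimensions One and Two}

Write $S_h=\{x:\|\nabla F(x)\|\leq h\}$. The scheme maintains a known subset of $S_h$ that contains a minimizer, and repeatedly halves $h$. We first describe this in a deterministic model. A \emph{measurement} at $x$ with accuracy $a$ returns a vector within $a$ of $\nabla F(x)$, and has \emph{cost} $a^{-2}$.

\begin{proposition}
\label{p:halve}
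Let $d\in\{1,2\}$ and $\eta\in(0,1)$. There are a constant $C_\eta$, depending only on $\gamma$ and $\eta$, and a procedure with the following properties. Let $F$ be convex and $(\gamma,1)$-smooth, let $h\in(0,1]$, and let $U\subset S_h$ be a compact subset of the closed unit ball. Given $U$ and $h$, the procedure
\begin{enumerate}
\item returns a compact $U'\subset U$ with $U\cap W_*\subset U'\subset S_{h/2}$;
\item measures only at points where $\|\nabla F\|\leq C_\eta h^{1-\eta}$;
\item measures only in the unit ball, with accuracies at most $h$, at total cost at most $C_\eta h^{-1/r_d-\eta}$.
\end{enumerate}
The procedure terminates and satisfies (3) whatever answers it receives.
\end{proposition}

In the next three lemmas $d=2$, and $F$ and $h$ are as in the proposition. We often use the following fact: if a convex function varies by at most $V$ on a disc of radius $\varrho$, then its gradient at the center has norm at most $V/\varrho$.

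\subsection{Flat Sets}

Call a compact set $A$ \emph{$\nu$-flat} if $|\ip{\nabla F(x)}{y-y'}|\leq\nu$ for all $x,y,y'\in A$. This property is invariant under affine changes of variables.

\begin{lemma}
\label{l:flat}
Let $A\subset S_h$ be a $\nu$-flat subset of the unit disc. Using $C(1+\nu h^{-1-1/\gamma})\log(2/h)$ measurements of accuracy $h/20$ at points of $A$, one can find a compact $A'\subset A$ with $A\cap W_*\subset A'\subset S_{h/2}$.
\end{lemma}
\begin{proof}
Take orthonormal coordinates whose first axis follows a diameter of $A$, of length $l$. Then $|\partial_1F|\leq\tau:=\min(h,\nu/l)$ on $A$. Divide $A$ into columns of width $ch^{1+1/\gamma}/\tau$, and each column into boxes of height $ch^{1/\gamma}$. If $c=c(\gamma)$ is small enough, then
\begin{equation}
\partial_2F(y)\geq\partial_2F(x)-h/20
\label{eq:mono}
\end{equation}
whenever $x,y\in A$ lie in one column and the box of $y$ is not below that of $x$. Indeed, if $\partial_2F(y)<\partial_2F(x)$, then $\ip{\nabla F(y)-\nabla F(x)}{y-x}\leq4ch^{1+1/\gamma}$, and lemma \ref{l:coco} applies.

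Fix a column and choose a point of $A$ in each non-empty box. Call a box high if the measured value of $\partial_2F$ at its point exceeds $h/8$. Add a fictitious high box at the top and a fictitious box that is not high at the bottom. Bisection finds, in $C\log(2/h)$ measurements, two consecutive boxes of this list of which only the upper one is high.

By \eqref{eq:mono}, $\partial_2F>0$ in the upper box and above it, so we discard these boxes. In the remaining boxes $\partial_2F\leq h/4$. After the mirror image of this search, $|\partial_2F|\leq h/4$ on what is kept.

There are at most $1+C\nu h^{-1-1/\gamma}$ columns. If $\tau\leq h/4$, we are done. Otherwise $l<4\nu/h$, and we repeat the construction with the axes exchanged and with $h$ in place of $\tau$. The number of columns obeys the same bound.
\end{proof}

\subsection{Covering the Minimizers by Flat Sets}

A \emph{flat cover} of $A$ is a finite list of $\nu_i$-flat subsets of $A$, with known $\nu_i$, whose union contains $A\cap W_*$. Its \emph{weight} is $\sum\nu_i$. Fix $\eta>0$ and an integer $K$ that is sufficiently large in terms of $\eta$. Constants denoted by $C$ do not depend on $K$. Those denoted by $C_K$ may depend on $K$ and $\eta$.

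A \emph{cell} consists of an affine bijection $\Lambda(s,y)=x_0+su+yn$ of the plane, a compact set $A\subset\Lambda([\frac13,\frac23]\times[0,1])$, and numbers $\nu>0$ and $0<H\leq h\|n\|$. The function $G=F\circ\Lambda-\min_{[0,1]^2}F\circ\Lambda$ is required to satisfy
\begin{equation}
G(0,0)\leq\nu,\qquad G(1,0)\leq\nu,\qquad|\partial_yG|\leq H\ \text{ on }\Lambda^{-1}(A).
\label{eq:cell}
\end{equation}
The segment $\Lambda([0,1]\times\{0\})$ is the \emph{base} of the cell. Let $\varsigma$ be the least singular value of the linear part of $\Lambda$.

The next lemma is the main step. Slopes along the bases of small cells would be too expensive to measure, so we deduce them from convexity.

\begin{lemma}
\label{l:cell}
Given a cell and a number $a\geq\max(H/\nu,1/K)$, one can find a flat cover of $A$ with at most $C_Ka^2$ sets and weight at most $C_Ka^\eta\nu$, at cost at most $C_K\|n\|^2/\nu^2$. All measurements have accuracy at most $h$. They are made in the convex hull of $A$ and the base, at points where $\|\nabla F\|\leq C_Ka^\eta H/\varsigma$.
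\end{lemma}
\begin{proof}
We work in the coordinates $(s,y)$. Let $z=(s,y)\in[\frac14,\frac34]\times[0,1]$. Evaluating the tangent plane of $G$ at $z$ at the points $(s,0)$, $(0,0)$ and $(1,0)$ gives
\begin{equation}
0\leq G(z)\leq\nu+y\,\partial_yG(z),\qquad|\partial_sG(z)|\leq4\big(\nu+y\,\partial_yG(z)\big).
\label{eq:tangent}
\end{equation}
If $H\leq\nu$, it follows that $A$ is $4\nu$-flat, and no measurement is needed.

Suppose $H>\nu$. The part of $A$ with $y\leq\frac12$ forms a new cell with the same base and with parameters $n/2$, $H/2$ and $\nu$. It remains to treat the part of $A$ in $D=[\frac13,\frac23]\times[\frac12,1]$.

\textbf{Step 1: measurements.} Put $\lambda=K^{-2}$. For $q\in D$, let $T_q$ be the triangle with vertices $q$, $(0,0)$, $(1,0)$, and let $z_q=(1-\lambda)q+\lambda(\frac12,0)$. The altitudes of $T_q$ exceed $\frac25$. The point $z_q$ has barycentric coordinates $(\frac12,\frac14,\frac14)$ in the smaller triangle $T_q'=q+2\lambda(T_q-q)$. Hence $T'_q$ contains the disc of radius $\lambda/5$ about $z_q$.

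Divide $D$ into $C_K$ boxes of diameter at most $\lambda/10$. In each box that meets $A$, choose $q\in A$ and measure at $\Lambda(z_q)$ with accuracy $\nu/\|n\|\leq h$. This determines $\partial_yG(z_q)$ to within $\nu$. By \eqref{eq:tangent}, $0\leq G\leq2H$ on $T_q$, so
\begin{equation}
\|\nabla F(\Lambda(z_q))\|\leq10K^2H/\varsigma.
\label{eq:safe}
\end{equation}
Suppose that the box contains a minimizer $q_*$. Then $0\leq G\leq2\lambda\nu$ on $T'_{q_*}$, and this triangle contains the disc of radius $\lambda/10$ about $z_q$. Hence $\|\nabla G(z_q)\|\leq20\nu$. We may therefore discard every box whose measured value exceeds $21\nu$.

Let $Z\subset[\frac13,\frac23]\times[\frac14,1]$ consist of the points $z_q$ of the remaining boxes. Then $\partial_yG\leq22\nu$ on $Z$, and every remaining point of $A\cap D$ lies within $2\lambda$ of $Z$. If $Z$ is empty, we skip steps 2 and 3.

\textbf{Step 2: a concave curve.} Let $\phi$ be the least concave function on $[0,1]$ that vanishes at $0$ and $1$ and whose graph lies on or above $Z$. It is piecewise linear and $3$-Lipschitz, and its interior corners belong to $Z$. Also $\phi\geq\frac1{11}$ on $[\frac14,\frac34]$. By \eqref{eq:tangent} and convexity, $0\leq G\leq23\nu$ on the polygon between the base and the graph.

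Put $\psi=(1-\lambda)\phi$. The remaining points with $y\leq\psi(s)$ lie at depth at least $\lambda/C$ in this polygon. They form a $CK^2\nu$-flat set, which we add to the cover. The other remaining points lie in the band
\[
\psi(s)\leq y\leq\psi(s)+9\lambda.
\]

At the interior corners of the graph of $\psi$ we have $\partial_yG\leq22\nu$, because $\partial_yG$ is non-decreasing in $y$. By \eqref{eq:tangent}, $\|\nabla G\|\leq C\nu$ at these corners, and $\partial_yG\geq-C\nu$ on the whole graph of $\psi$ over $[\frac14,\frac34]$.

The function $f(s)=G(s,\psi(s))$ is convex between corners. At a corner, $f'$ jumps by $\partial_yG$ times the negative jump of $\psi'$. Therefore $f-22\nu\psi$ is convex on $[0,1]$. It is bounded by $23\nu$ in absolute value, and so
\begin{equation}
f\text{ is $C\nu$-Lipschitz on }[\tfrac14,\tfrac34].
\label{eq:lip}
\end{equation}

\textbf{Step 3: new cells.} Divide $[\frac13,\frac23]$ into $K$ equal intervals $I_i$, and let $J_i$ be the concentric interval of length $1/K$. Let $\theta_i$ be the total decrease of $\psi'$ in the interior of $J_i$, so that $\sum\theta_i\leq18$. Let $\Pi_i$ be the parallelogram whose base is the chord of $\psi$ over $J_i$ and whose vertical sides extend upward by
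\[
b_i=(\theta_i+9/K)/K.
\]
It has diameter at most $C/K$, and its middle third contains the band over $I_i$.

We claim that the values of $G$ at the ends of the chord exceed $\min_{\Pi_i}G$ by at most $C\nu/K$. If $\psi$ has a corner in the interior of $J_i$, this follows from \eqref{eq:lip} and the tangent plane at that corner. Otherwise the chord is part of the graph, so $G(s,y)\geq f(s)-C\nu b_i$ on $\Pi_i$, and \eqref{eq:lip} applies again.

Thus $\Pi_i$, with the remaining points of the band over $I_i$, is a cell with parameters
\[
n_i=b_in,\qquad H_i=b_iH,\qquad\nu_i=C_1Kb_i\nu,
\]
where $C_1\geq1$ is an absolute constant. The affine map from $[0,1]^2$ onto $\Pi_i$ has determinant $b_i/K$ and norm at most $C/K$, so $\varsigma_i\geq b_i\varsigma/C$. Altogether,
\begin{equation}
\frac{H_i}{\nu_i}\leq\frac{H}{K\nu},\qquad\frac{\|n_i\|}{\nu_i}\leq\frac{\|n\|}{K\nu},\qquad\sum_{i=1}^K\nu_i\leq C\nu,\qquad\frac{H_i}{\varsigma_i}\leq\frac{CH}{\varsigma}.
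\label{eq:children}
\end{equation}
The new bases lie in the convex hull of $A$ and the old base.

\textbf{Step 4: induction.} We induct on $\lceil\log_2a\rceil$; the case $a\leq1$ is covered by $H\leq\nu$. Apply the lemma to the lower half with $a/2$, noting that its ratio $H/\varsigma$ has not increased. Apply it to the $K$ cells of step 3 with $a/K$.

By \eqref{eq:children}, the new cells together use at most a fraction $\frac14+\frac1K$ of the allowed cost and of the allowed number of sets. They use at most a fraction $2^{-\eta}+CK^{-\eta}$ of the allowed weight. For large $K$ both fractions are less than one. For large $C_K$, what is left pays for the measurements of step 1 and the set of step 2. The gradient bound follows from \eqref{eq:safe}, \eqref{eq:children} and $CK^{-\eta}\leq1$.
\end{proof}

\begin{lemma}
\label{l:cover}
Let $A\subset S_h$ be a compact subset of the unit disc, let $0<\eps\leq h$, and put $a=h/\eps$. One can find a flat cover of $A$ with at most $C_Ka^{2+\eta}$ sets and weight at most $C_Ka^{2\eta}\eps$, at cost at most $C_Ka^\eta\eps^{-2}$. All measurements have accuracy at most $h$ and are made in the unit disc, at points where $\|\nabla F\|\leq C_Ka^\eta h$.
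\end{lemma}
\begin{proof}
Let $l$ be the diameter of $A$. If $l\leq1/a$, then $A$ is $\eps$-flat and we stop. Otherwise take the first axis along a diameter, and let $b\leq l$ be minimal with $A\subset[0,l]\times[-b,b]$. The area of $\conv A$ is at least $lb/2$. We shall cover $A$ apart from at most nine exceptional pieces, to which the procedure is then applied again.

\textbf{Step 1: the long direction.} Put $\tau=\eps+Khb/l$. Monotonicity of $\nabla F$ gives
\begin{equation}
\partial_1F(y)\geq\partial_1F(x)-4\tau\qquad\text{for }x,y\in A\text{ with }y_1-x_1\geq l/K.
\label{eq:long}
\end{equation}
Divide $A$ into $K$ columns of equal width, and measure with accuracy $\eps$ at one point of each non-empty column. Let $j$ be the first column whose measured $\partial_1F$ exceeds $5\tau$, with $j=K+1$ if there is none. By \eqref{eq:long}, the columns from $j+2$ onward contain no minimizer. Also by \eqref{eq:long}, $\partial_1F\leq10\tau$ on all but the last two non-empty columns before $j$.

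We argue symmetrically from the right. Apart from discarded columns and at most eight exceptional columns, we are left with a set $A_1$ on which $|\partial_1F|\leq10\tau$. Each exceptional column has diameter at most $l/K+2b$, and its convex hull has area at most $2lb/K$.

\textbf{Step 2: the thin case $b\leq l/(Ka)$.} Here $\tau\leq2\eps$, so $A_1$ is $C\eps$-flat and we add it to the cover. The exceptional pieces have diameter at most $3l/K$.

\textbf{Step 3: the wide case $b>l/(Ka)$.} Use the rescaled function $G(s,y)=F(ls,by)$. In these coordinates $P=\conv A_1$ lies in $[0,1]\times[-1,1]$, and $\|\nabla G\|\leq21Khb$ on $A_1$. Hence $G$ varies by at most $CKhb$ on $P$.

Let $\Gamma$ consist of the points of a square grid of spacing $1/(100K)$ that lie at depth at least $1/(2K)$ in $P$. At these points $\|\nabla G\|\leq CK^2hb$, and so $\|\nabla F\|\leq CK^2h$. Measure at each $z\in\Gamma$ with accuracy $\eps$. This gives a vector $\hat g_z$ within $2\eps$ of $\nabla G(z)$. All minimizers in $P$ belong to the convex set
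\[
P'=\{x\in P:\ip{\hat g_z}{x-z}\leq6\eps\text{ for all }z\in\Gamma\}.
\]

Suppose that $P'$ contains no disc of radius $1/K$. The area of a planar convex set is at most its inradius times its perimeter, so the area of $P'$ in the original coordinates is at most $6lb/K$. We declare $A_1\cap P'$ to be the ninth exceptional piece.

Otherwise let $o$ be the center of such a disc. Each grid point $z$ within $1/(2K)$ of $o$ belongs to $\Gamma$ and satisfies $\|\hat g_z\|\leq12K\eps$. Hence $\|\nabla G(z)\|\leq14K\eps$, and
\[
G(z)\leq\min_{\|x-o\|\leq4}G(x)+70K\eps.
\]
By convexity this inequality holds for all $z$ in the disc of radius $1/(4K)$ about $o$. Consider the rectangles of height $3$ whose bases are diameters of this small disc. The middle thirds of $CK$ of them cover $P$.

In the original coordinates, these rectangles divide $A_1$ into cells with
\[
\nu=70K\eps,\qquad\|n\|\leq6,\qquad H=\min(63Khb,\,h\|n\|),\qquad\varsigma\geq b/(2K).
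\]
They have $H/\nu\leq a$ and $H/\varsigma\leq CK^2h$. Lemma \ref{l:cell} gives a flat cover of $A_1$ with $C_Ka^2$ sets and weight $C_Ka^\eta\eps$, at cost $C_K\eps^{-2}$.

\textbf{Step 4: counting.} Along a branch of the recursion, neither the diameter nor the area of the convex hull increases. A thin step requires diameter above $1/a$, and multiplies the diameter by at most $3/K$. A wide step requires area above $1/(2Ka^3)$, and multiplies the area by at most $12/K$. The depth is therefore at most $C+C\log a/\log K$. Each set produces at most nine pieces, so for large $K$ at most $C_Ka^\eta$ sets are processed. Summing over them proves the lemma.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:halve}]
If $d=1$, use the bisection of lemma \ref{l:flat} on a single column, with $F'$ in place of $\partial_2F$. Its cost is $Ch^{-2}\log(2/h)$.

If $d=2$, apply lemma \ref{l:cover} with $\eps=h^{1+1/(3\gamma)}$, and then lemma \ref{l:flat} to each set of the cover. Let $U'$ be the union of the results. The total cost is at most
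\[
C_K\,a^{2\eta}\big(\eps^{-2}+\eps h^{-3-1/\gamma}\big)\log(2/h)=2C_K\,a^{2\eta}\,h^{-1/r_2}\log(2/h).
\]
Since $a=h^{-1/(3\gamma)}$, using the lemmas with $\gamma\eta$ in place of $\eta$ gives the stated bounds. The counts of sets and measurements used only the geometry of the construction, so they hold for arbitrary answers.
\end{proof}

\subsection{From Measurements to an Almost Sure Rate}

\begin{proof}[Proof of theorem \ref{t:main}(1) for $d\leq2$]
The scheme consists of runs $j=1,2,\dots$. Run $j$ works with $F_j(x)=j^{-4}F(jx)$. For large $j$, this function is $(\gamma,1)$-smooth, has a minimizer in the unit ball, and has $\|\nabla F_j\|\leq1$ on that ball.

Suppose that the $N$-th measurement since the start of the scheme is requested at $x$ with accuracy $a$. We sample $\lceil(1+j)^2a^{-2}\log^2(N+1)\rceil$ times at $w=jx$. We return $j^{-3}$ times the average, rounded to a rational vector within $a/2$. Because of the rounding there are only countably many states, so any fixed rule for the choices in the procedure is measurable. By assumption \ref{a:noise}, the error exceeds $a$ with probability at most $2d\exp(-c\log^2(N+1))$, where $c=c(\sigma)>0$. So almost surely only finitely many measurements are wrong.

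A run starts with $U_0$ equal to the unit ball. In epoch $k=0,1,\dots$ we put $h=2^{-k}$ and measure at one point of $U_k$ with accuracy $h$. We then obtain $U_{k+1}$ from proposition \ref{p:halve}. The run is abandoned if some $U_k$ is empty, or if a measurement has norm above $(C_\eta+2)h^{1-\eta}$.

A run with large $j$ that starts after the last wrong measurement is never abandoned. Hence there is almost surely a final run. In its late epochs all measurements are correct and none causes abandonment, so all sampled points have $\|\nabla F\|=O(2^{-k(1-\eta)})$. By proposition \ref{p:halve}(3), we have $\log N=O(k)$ in epoch $k$, and this epoch ends by time $O(k^22^{k(1/r_d+\eta)})$. Therefore
\[
\|\nabla F(w_t)\|=O\big(t^{-(1-\eta)/(1/r_d+2\eta)}\big),
\]
which is $o(t^{-r})$ for small $\eta$.
\end{proof}

\section{Lower Bound for Arbitrary Schemes}

In this section the noise is i.i.d.\ $N(0,\sigma^2I)$. For a fixed scheme, $\Prob_F$ denotes the law of the seed and the answers $(g_t)$ when the objective is $F$. The iterates are functions of the seed and the answers, and these functions do not depend on $F$.

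\subsection{One Late Violation}

For $H\in(0,\infty]$ let
\[
\phi_H(u)=\int_0^u\min(s_+^\gamma,H)\,ds,\qquad\phi=\phi_\infty.
\]
Put $\Psi_0(x)=\phi(\|x\|-1)$ if $d\neq2$, and $\Psi_0(x)=\phi(|x_1|-1)+\phi(|x_2|)$ if $d=2$. Let $\Ha$ be the set of convex $(\gamma,C_0)$-smooth functions $\Psi$ with $\sup\|\nabla\Psi-\nabla\Psi_0\|\leq1$, where $C_0$ is a sufficiently large absolute constant. There is $R_0$ such that all $\Psi\in\Ha$ satisfy
\begin{equation}
\ip{\nabla\Psi(x)}{x}\geq\|x\|\qquad\text{for }\|x\|\geq R_0.
\label{eq:coercive}
\end{equation}
In particular, if $\nabla\Psi(w_t)\to0$, then $w_t$ approaches the set of minimizers of $\Psi$.

\begin{proposition}
\label{p:core}
For $r>r_d$ there is $c=c(d,\gamma,r)>0$ with the following property. For every $\sigma>0$, every scheme and every $T$, some $\Psi\in\Ha$ satisfies
\[
\Prob_\Psi\big(\|\nabla\Psi(w_t)\|>t^{-r}\text{ for some }t\geq T\big)\geq c.
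\]
\end{proposition}
\begin{proof}
Write $h_t=t^{-r}$. Call a path \emph{safe for $\Psi$} if $\|\nabla\Psi(w_t)\|\leq h_t$ for all $t\geq T$. We shall take $c\leq\frac14$. If the proposition fails, then under each $\Prob_\Psi$ the path is safe for $\Psi$ with probability above $1-c\geq\frac34$. We derive a contradiction.

\textbf{Case $d=1$.} Take $c=\frac14$ and $\Psi_\pm(x)=\Psi_0(x)+\phi_H(\frac12\mp x)$. Let $\tau_\pm$ be the first $t\geq T$ with $|\Psi_\pm'(w_t)|>h_t$. The two functions have disjoint sets of minimizers, so one of $\tau_\pm$ is finite. On paths that are safe for $\Psi_0$,
\[
\sum_{t<\tau_\pm}|\Psi_\pm'(w_t)-\Psi_0'(w_t)|^2\leq TH^2+\sum_t\min(H,2h_t)^2.
\]
Since $r>\frac12$, the right side tends to zero with $H$. Lemma \ref{l:kl} gives
\[
\Prob_{\Psi_+}(\tau_+<\infty)+\Prob_{\Psi_-}(\tau_-<\infty)\geq\tfrac34-o(1),
\]
a contradiction.

\textbf{Case $d\geq3$.} Take $c=\frac14$, and note that $\sum h_t^{2+1/\gamma}<\infty$. We choose a small $l$ and put $H=l^\gamma$. We then choose a large $T_1\geq T$ with $2h_{T_1}<H$, and finally a small $\kappa\leq h_{T_1}$. Let $u$ be uniform on the unit sphere, and let $b$ be independent and uniform on $[1-4l,1-3l]$. Define
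\[
\Psi_u(x)=\Psi_0(x)+\phi_\kappa(1-l-\ip ux),\qquad\Psi_{u,b}(x)=\Psi_u(x)+\phi_H(\ip ux-b).
\]
The first function has a faint slope toward a small cap of the unit ball. The second places a wall in front of that cap.

Put $X_t=\phi_H'(\ip u{w_t}-b)$. Let $\tau$ be the first $t\geq T$ with $\|\nabla\Psi_{u,b}(w_t)\|>h_t$, and consider a path that is safe for $\Psi_u$. By the triangle inequality, $X_t\leq2h_t$ for $T\leq t<\tau$. Also $\liminf\ip u{w_t}\geq1-l$, so $X_t=H$ eventually, and hence $\tau<\infty$. For $T\leq t\leq T_1$ we have $\|\nabla\Psi_0(w_t)\|\leq2h_t$. On such a path, therefore, $\sum_{t<\tau}X_t^2\leq TH^2+I_1+I_2$, where
\[
I_1=\sum_{T\leq t\leq T_1}X_t^2\,\one\{X_t\leq2h_t,\ \|w_t\|\leq1+(2h_t)^{1/\gamma}\},\qquad I_2=\sum_{t>T_1}X_t^2\,\one\{X_t\leq2h_t\}.
\]

A term of $I_1$ is non-zero only if $\ip u{w_t}\in[b,b+5(2h_t)^{1/\gamma}]$. When $2h_t<H$, this follows from $0<X_t\leq2h_t$. When $2h_t\geq H$, it follows from the bound on $\|w_t\|$ and from $l\leq(2h_t)^{1/\gamma}$.

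Because $d\geq3$, the density of $\ip ux$ is bounded uniformly over $\|x\|\geq\frac12$. Points with $\|x\|<\frac12$ contribute nothing. If the objective is $\Psi_0$, the path is independent of $u$, and so
\[
\Exp I_1\leq C\sum_t\min(H,2h_t)^2\,h_t^{1/\gamma}.
\]
This tends to zero with $l$, uniformly in $T_1$. By lemma \ref{l:kl}, replacing the objective $\Psi_0$ by $\Psi_u$ changes the law of $I_1$ by at most $\kappa\sqrt{T_1}/\sigma$ in total variation.

If the objective is $\Psi_u$, the path and $u$ are independent of $b$. Averaging over $b$ gives
\[
\Exp I_2\leq Cl^{-1}\sum_{t>T_1}h_t^{2+1/\gamma}.
\]
Choosing $l$, $T_1$ and $\kappa$ in this order, we make $TH^2+I_1+I_2$ as small in probability as we wish under the objective $\Psi_u$. By lemma \ref{l:kl}, the average of $\Prob_{\Psi_{u,b}}(\tau<\infty)$ is then at least $\frac34-o(1)$, a contradiction.

\textbf{Case $d=2$.} Here $\Psi_0$ is a straight valley. We force the scheme to visit a short unexplored stretch of it, and then shift that stretch sideways. Choose $\eta>0$, $M\geq1$ and an integer $J$ such that
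\[
r/r_2\geq1+2\eta,\qquad(1+\eta)/M\leq\eta/2,\qquad r(1+\eta)^{J-1}>2M,
\]
and take $c=1/(4J)$. We shall let $l\to0$. Put $\kappa=l^M$ and $t_j=l^{-(1+\eta)^j/2}$ for $0\leq j\leq J$.

Let $s$ and $b$ be independent and uniform on $[-\frac12,\frac12]$ and $[l,2l]$ respectively. Define
\[
\Psi^s(x)=\Psi_0(x)+\phi_\kappa(|x_1-s|),\qquad\tau=\min\{t\geq1:|w_{t,1}-s|\leq b\}.
\]
Let $\mathbb Q$ be the joint law of $s$, $b$ and the path with objective $\Psi^s$. Let $\mathbb Q_0$ be the corresponding law with objective $\Psi_0$. By lemma \ref{l:kl}, their restrictions to times up to $1/\kappa$ differ by $o(1)$ in total variation. In particular, $\mathbb Q(\tau<t_0)\leq4lt_0+o(1)=o(1)$.

We have $|\partial_1\Psi^s(x)|\geq\min(|x_1-s|^\gamma,\kappa)$, and $h_t<\kappa$ for $t\geq t_{J-1}$. So $\tau<t_J$ on paths that are safe for $\Psi^s$. Consequently, for small $l$ there is $j<J$ such that the event
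\[
E=\{t_j\leq\tau<t_{j+1},\ |w_{\tau,2}|^\gamma\leq h_\tau\}
\]
has $\mathbb Q(E)\geq1/(2J)$.

Put $N=t_{j+1}$, $H=3t_j^{-r}$, $\rho=H^{1/\gamma}$ and $e=\rho^{2/3}$. Take a smooth function $\psi$ that equals $\rho$ where $|x_1-s|\leq b$ and vanishes where $|x_1-s|\geq b+e$, with $|\psi'|\leq C\rho/e$ and $|\psi''|\leq C\rho/e^2$. Let $m''=H|\psi''|$ and $m'(s)=0$, so that $|m'|\leq CH\rho/e$. Define
\[
\Psi^{s,b}(x)=\big[\Psi^s(x)-\phi_H(|x_2|)\big]+\big[\phi_H(|x_2-\psi(x_1)|)+m(x_1)\big].
\]

We check that $\Psi^{s,b}\in\Ha$. The first bracket is convex because $\phi-\phi_H$ is convex and non-decreasing. The second bracket equals
\[
\max_{|a|\leq H}\Big(ax_2+(m-a\psi)(x_1)-\tfrac{\gamma}{1+\gamma}|a|^{1+1/\gamma}\Big),
\]
a maximum of convex functions. Its gradient is $\chi(x_2-\psi)\,(-\psi',1)+(m',0)$, where $\chi(y)=\sgn(y)\min(|y|^\gamma,H)$. Over a distance $\delta$, the functions $H\psi'$ and $m'$ change by at most $CH\min(1,\delta/\rho)\leq C\delta^\gamma$. So the H\"older constant is bounded by an absolute constant. Finally, $\|\nabla\Psi^{s,b}-\nabla\Psi^s\|$ is at most $CH$ everywhere, and at most $CH\rho/e$ where $|x_1-s|\geq b+e$.

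On $E$ we have $|w_{\tau,2}|^\gamma\leq h_\tau\leq H/3$. Hence
\[
|\partial_2\Psi^{s,b}(w_\tau)|=|\chi(w_{\tau,2}-\rho)|\geq2H/3>h_\tau.
\]
Since $\tau\geq t_0\geq T$ for small $l$, paths in $E$ are not safe for $\Psi^{s,b}$.

Let $V$ count the times $t<N$ with $b<|w_{t,1}-s|<b+e$. As $\rho^2/e^2=e$, on $E$ we have
\begin{equation}
\sum_{t<\tau}\|\nabla\Psi^{s,b}(w_t)-\nabla\Psi^s(w_t)\|^2\leq CH^2(eN+V).
\label{eq:info}
\end{equation}
Here $H^2eN=H^{1/r_2}N\leq Ct_j^{-\eta}$. If $N\leq1/\kappa$, we may estimate $V$ under $\mathbb Q_0$, where averaging over $s$ gives $\Exp V\leq2eN$. If $N>1/\kappa$, averaging over $b$ under $\mathbb Q$ gives
\[
\Exp V\leq eN/l\leq eN^{1+1/M}\leq eN\,t_j^{\eta/2}.
\]
In both cases the right side of \eqref{eq:info} tends to zero in $\mathbb Q$-probability. By lemma \ref{l:kl}, the average of $\Prob_{\Psi^{s,b}}(E)$ is at least $1/(2J)-o(1)>c$, a contradiction.
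\end{proof}

\subsection{Infinitely Many Violations on a Generic Objective}

From now on $\sigma=1$.

\begin{lemma}
\label{l:local}
For $r>r_d$ there is $c\in(0,1)$ with the following property. For every scheme, every $T$ and every non-empty open $O\subset\Ca$, some $F\in O$ satisfies
\[
\Prob_F\big(\|\nabla F(w_t)\|>t^{-r}\text{ for some }t\geq T\big)\geq c.
\]
\end{lemma}
\begin{proof}
By lemma \ref{l:dense}, some $F_0\in O$ has H\"older constant less than one and is minimal on a ball $B$ inside the unit ball. Let $o$ and $\varrho$ be the center and radius of $B$, and write $x=R_0(w-o)/\varrho$. For $\Psi\in\Ha$ define $F$ by
\[
\nabla F(w)=\nabla F_0(w)+\mu\nabla\Psi(x).
\]
By \eqref{eq:coercive}, $F$ has a minimizer in $B$. For a sufficiently small $\mu>0$, all of these functions belong to $O$.

In $B$ we have $\nabla F(w)=\mu\nabla\Psi(x)$. Outside $B$ we have $\|\nabla F(w)\|\geq\mu$, by \eqref{eq:coercive} and $\ip{\nabla F_0(w)}{w-o}\geq0$. Thus
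\[
\|\nabla F(w)\|\geq\mu\min(1,\|\nabla\Psi(x)\|).
\]
Since $F_0$ is fixed, the scheme run on $F$ defines a scheme run on $\Psi$ with noise level $1/\mu$. Apply proposition \ref{p:core} with the exponent $r'=(r+r_d)/2$, and with a starting time beyond $T$ after which $t^{-r}<\mu t^{-r'}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:main}(2)]
Fix $r>r_d$ and $n\geq1$. For $n\leq T\leq\infty$ let
\[
E_T(F)=\{\|\nabla F(w_t)\|\leq t^{-r}\text{ for all integers }t\in[n,T]\},\qquad q_T(F)=\Prob_F(E_T(F)).
\]
Let $T<\infty$ and $F\to F_0$. The Gaussian densities converge pointwise, so $\Prob_F\to\Prob_{F_0}$ in total variation on $\Fa_T$. Also $\Prob_F(E_T(F)\setminus E_T(F_0))\to0$, because a strict violation for $F_0$ persists for nearby $F$. Hence $q_T$ is upper semicontinuous, and so is $q_\infty=\inf_Tq_T$.

We claim that $q:=\inf_Oq_\infty$ is zero for every non-empty open set $O$. Suppose that $q>0$, and let $c$ be as in lemma \ref{l:local}. Choose $F_0\in O$ and $T<\infty$ with $q_T(F_0)<q/(1-c/2)$, and put $E=E_T(F_0)$. The preceding paragraph gives
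\[
\liminf_{F\to F_0}\Prob_F\big(E_\infty(F)\,\big|\,E\big)\geq q/q_T(F_0)>1-c/2.
\]

Define a new scheme as follows. It draws a seed and $T-1$ answers from $\Prob_{F_0}(\,\cdot\,|\,E)$, uses them in place of the true seed and the first $T-1$ true answers, and otherwise follows the old scheme. Under the objective $F$, the law of its iterates is within $o(1)$ in total variation of their law under $\Prob_F(\,\cdot\,|\,E)$ as $F\to F_0$. So on a neighborhood of $F_0$, the new scheme has a violation at a time $t\geq T$ with probability less than $c$. This contradicts lemma \ref{l:local} and proves the claim.

Each set $\{q_\infty<1/m\}$ is therefore open and dense. Intersect these sets over all $m$, all $n$ and all rational $r>r_d$. For $F$ in the intersection, almost surely $\|\nabla F(w_t)\|>t^{-r}$ infinitely often for every rational $r>r_d$. This proves the theorem.
\end{proof}

\appendix

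\section{Some Facts Used in Proofs}

\begin{lemma}[{\cite[lemma 13]{LSG}, symmetrized}]
\label{l:coco}
If $F$ is convex and $(\gamma,1)$-smooth, then
\[
\ip{\nabla F(x)-\nabla F(y)}{x-y}\geq\tfrac{2\gamma}{1+\gamma}\,\|\nabla F(x)-\nabla F(y)\|^{1+1/\gamma}.
\]
\end{lemma}

\begin{lemma}[{\cite[theorems 3.1 and 3.2]{B}}]
\label{l:flow}
If $F$ is convex and continuously differentiable, then $\dot y=-\nabla F(y)$ defines a unique semigroup $(\Phi_\lambda)_{\lambda\geq0}$ of non-expansive maps, which fix the minimizers. For all $x,u\in\R^d$ and $\lambda>0$,
\begin{equation}
\|\nabla F(\Phi_\lambda(x))\|\leq\|\nabla F(u)\|+\|x-u\|/\lambda.
\label{eq:brezis}
\end{equation}
\end{lemma}

The next lemma is a standard change of measure.

\begin{lemma}
\label{l:kl}
Fix a scheme with i.i.d.\ $N(0,\sigma^2I)$ noise, a stopping time $\tau\leq\infty$ and an event $E\in\Fa_\tau$. If $\sum_{t<\tau}\|\nabla F(w_t)-\nabla\tilde F(w_t)\|^2\leq\delta^2$ on $E$, then
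\[
|\Prob_F(E)-\Prob_{\tilde F}(E)|\leq\delta/(2\sigma).
\]
Moreover, $\Prob_F(E)=0$ implies $\Prob_{\tilde F}(E)=0$.
\end{lemma}
\begin{proof}
Let $\tau'$ be the minimum of $\tau$ and the first $t$ at which the running sum, including its $t$-th term, exceeds $\delta^2$. This is a stopping time because $w_t$ is $\Fa_t$-measurable. Let $\Prob'$ be the law under which the answers come from $\tilde F$ for $t<\tau'$ and from $F$ afterwards. Since $\tau'=\tau$ on $E$, we have $\Prob'(E)=\Prob_{\tilde F}(E)$.

By the chain rule, the relative entropy of $\Prob'$ with respect to $\Prob_F$ is at most $\delta^2/(2\sigma^2)$. Pinsker's inequality gives the first claim. Finiteness of the relative entropy gives the second.
\end{proof}

\begin{lemma}
\label{l:dense}
The functions in $\Ca$ that have H\"older constant less than one and are minimal on a ball of positive radius inside the unit ball are dense in $\Ca$.
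\end{lemma}
\begin{proof}
Let $F\in\Ca$. After a small translation and multiplication by a constant slightly less than one, $F$ has a minimizer in the open unit ball and H\"older constant less than one.

Next replace $F$ by a Moreau envelope with a small parameter. The minimizers are unchanged. The new gradient is $\nabla F$ composed with the non-expansive proximal map, so the H\"older constant does not increase. It is also $L'$-Lipschitz for some $L'$, with $L'<1$ if $\gamma=1$.

Finally let $F_0(x)=\min_{\|y-x\|\leq\varrho}F(y)$, which is minimal on a ball of radius $\varrho$. Its conjugate $F^*+\varrho\|\cdot\|$ is $1/L'$-strongly convex, so $\nabla F_0$ is $L'$-Lipschitz. Since $\nabla F_0(x)=\nabla F(y)$ at a minimizing $y$, we have $\|\nabla F_0-\nabla F\|\leq L'\varrho$. If $\gamma<1$, the H\"older constant of this difference is at most $2L'\varrho^{1-\gamma}$. Taking $\varrho$ small completes the proof.
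\end{proof}

\end{document}
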